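# Tight Bounds on the Advantage of Trajectory Sensitivities over Multistage Linearization in Nonconvex Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A trajectory optimizer can re-simulate the dynamics at every iteration and linearize with trajectory sensitivities, or it can linearize all stages at once around states that violate the dynamics. Wu, Fisher and Smith observed that the first choice allows a larger trust region and takes fewer iterations. We determine the worst-case size of this advantage for stage-dependent dynamics whose first- and second-order sensitivities, with respect to inputs and intermediate states, are bounded independently of the horizon $T$. Multistage Sequential Quadratic Programming (SQP) with a fixed radius loses its accuracy, and can cycle, at a sharp radius of order $T^{-1/2}$. On problems where SQP with trajectory sensitivities contracts at a fixed rate, the best possible multistage method needs $2^{(1/2+o(1))(\log_2\log_2T)^2}$ iterations to reach a small fixed accuracy from a feasible start. The upper bound comes from a new algorithm that does not require contracting dynamics. The lower bound uses $O(\log^2T)$ states and allows randomization and derivatives of all orders. If only the individual stages and the input-to-state map have bounded derivatives, the lower bound rises to $\Omega(T/\log T)$ with three states.**

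## I. Introduction

Trajectory optimization over a finite horizon leads to a nonlinear program with one dynamics constraint per stage. Multistage methods, such as direct multiple shooting [2] and full-space SQP [3], keep the states as variables and evaluate all stages at the current guess. Re-simulating methods recompute the states from the inputs before each linearization [1], [4]. An iteration of either kind evaluates every stage once, so their iteration counts can be compared directly.

Wu, Fisher and Smith [1] compared SQP with trajectory sensitivities (SQP-TS) to its multistage counterpart (LSQP) on a vehicle model. SQP-TS tolerated a larger trust region and converged faster, which they attributed to errors accumulating along the multistage linearization. Existing comparisons do not predict this. Keeping intermediate variables often helps Newton-type methods [5], [6], and the Gauss–Newton versions of the two approaches have the same asymptotic rate [7].

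A closely related question is whether a trajectory can be computed from a few rounds of simultaneous stage evaluations. Positive results are known for dissipative or contracting systems [8]–[10]. Vehicles do not contract, since an error in heading persists. When the Lyapunov exponent is zero, the Newton basin guaranteed in [10] shrinks like $T^{-2}$. The known barriers to parallel evaluation [11], [12] do not assume bounded sensitivities, so they leave open whether the difficulty occurs on problems that SQP-TS solves easily.

In this paper we settle the comparison for systems with bounded trajectory sensitivities (Assumption 1). The contributions are as follows.

(i) For a radius $\Delta$ below a small multiple of $T^{-1/2}$, the LSQP model has error $O(\Delta^2+T\Delta^3)$, against $O(\Delta^2)$ for SQP-TS. The extra term is attained, and LSQP can cycle for every $\Delta\ge\sqrt{3/T}$ (Proposition 1 and Theorem 3).

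(ii) Starting from a known trajectory at bounded distance, a fixed schedule of $T^{o(1)}$ multistage linearizations reproduces the SQP-TS model (Theorem 5).

(iii) This schedule is optimal, including the leading constant in the exponent. On problems where SQP-TS contracts, no multistage method has a worst-case iteration count that is even polylogarithmic in $T$ (Theorem 7). The hard instances have $O(\log^2T)$ states.

(iv) If the bounds on multistep sensitivities to intermediate states are dropped, re-simulation can save a factor of order $T/\log T$ (Theorem 8).

The algorithm is related to multigrid in time [13] and nonlinear preconditioning [14], but it uses no coarse model. The error estimate adapts the classical telescoping argument for one-step methods [15]. The lower bounds use a chain of hidden random vectors, a standard device in parallel optimization [16], [17]. The new step is to build a long chain while keeping every sensitivity bounded.

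## II. Preliminaries

Consider the problem

$$\begin{aligned}\min_{\mathbf x,\ \mathbf u\in U}\quad&J(\mathbf x,\mathbf u)=\tfrac12(\mathbf x-\mathbf x_r)^\intercal Q(\mathbf x-\mathbf x_r)+\tfrac12(\mathbf u-\mathbf u_r)^\intercal R(\mathbf u-\mathbf u_r)\\ \text{s.t.}\quad&x^{k+1}=g_k(x^k,u^k),\qquad k=0,\dots,T-1.\end{aligned}\tag{1}$$

Here $x^0\in\mathbb R^n$ is given, $\mathbf x=(x^1,\dots,x^T)$ and $\mathbf u=(u^0,\dots,u^{T-1})$. The set $U$ is closed and convex, $Q\succeq0$, $R\succ0$, and each $g_k$ is $C^2$.

Single states and inputs carry the Euclidean norm. Sequences, and pairs $(x,\mathbf u)$, carry the maximum of the norms of their entries. Logarithms have base 2, and arithmetic is exact.

### A. Trajectory Sensitivity

Let $\Phi_{j,k}(x,\mathbf u)$ be the state reached at time $k$ from state $x$ at time $j\le k$. The input-to-state map $G$ has components $G_k(\mathbf u)=\Phi_{0,k}(x^0,\mathbf u)$. The derivatives of these maps are the trajectory sensitivities [18].

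**Assumption 1.** There is $L\ge2$ such that, for all $j\le k$, the first and second derivatives of $\Phi_{j,k}$ have norm at most $L$ at every $(x,\mathbf u)$ with $\mathbf u\in U$ and $\|x-G_j(\mathbf u)\|\le1/L$.

We call this region the *tube*. By the chain rule, $L$ is independent of $T$ for Euler discretizations, on a fixed time interval, of vector fields with bounded first and second derivatives. It remains so after stage-dependent changes of coordinates that, together with their inverses, have bounded first and second derivatives. The stage maps need not be contractions or close to the identity.

### B. Sequential Quadratic Programming

Both methods in [1] minimize $J(\hat{\mathbf x},\mathbf u+d\mathbf u)$ subject to $\mathbf u+d\mathbf u\in U$, $\|d\mathbf u\|\le\Delta$, and a linear model for $\hat{\mathbf x}$. SQP-TS uses

$$\hat{\mathbf x}=G(\mathbf u)+DG(\mathbf u)\,d\mathbf u\tag{2}$$

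and then re-simulates. LSQP uses $\hat x^0=x^0$ and

$$\hat x^{k+1}=g_k(x^k,u^k)+Dg_k(x^k,u^k)\,(\hat x^k-x^k,\ du^k),\tag{3}$$

and takes $\hat{\mathbf x}$ as its next state sequence. The *defects* are $c^k=x^{k+1}-g_k(x^k,u^k)$. Equation (3) is the standard linearization [3]. It agrees with the formula displayed in [1], and with (2), when the defects vanish.

To compare iteration counts, we consider problems on which SQP-TS converges at a fixed rate.

**Assumption 2.** An initial trajectory $(G(\mathbf u_0),\mathbf u_0)$ with $\mathbf u_0\in U$ is given. The spectral norms of $Q$ and $R^{-1}$ and the residual $\|G(\mathbf u_0)-\mathbf x_r\|$ are at most $L$. There is a local minimizer $\mathbf u^*$ with $\|\mathbf u_0-\mathbf u^*\|\le L$. From every $\mathbf u\in U$ with $\|\mathbf u-\mathbf u^*\|\le L$, one SQP-TS step with $\Delta=2L$ at least halves the distance to $\mathbf u^*$.

SQP-TS then reaches accuracy $\varepsilon$ in $\lceil\log(L/\varepsilon)\rceil$ iterations, for every $T$.

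### C. Multistage Methods

A *multistage method* knows $J$, $U$, $L$ and the initial trajectory, and learns the dynamics through *sweeps*. In a sweep it chooses a list of queries $(k,x,u)$, and only then receives $g_k$ and all its existing derivatives at these points. A list has at most $T^\gamma$ entries, where $\gamma\ge1$ is fixed. Randomization and computation between sweeps are unrestricted.

This covers full-space SQP and interior point methods with any Hessian approximation, line search, filter or second-order correction. Each evaluation of the dynamics constraints counts as a sweep. Our upper bound uses only one first-order query per stage in each sweep.

## III. Method

### A. Restarted Linearization

Fix $\mathbf u$ and omit it from the notation. For $\ell$ a power of two, split $\{0,\dots,T\}$ into *$\ell$-blocks* that start at the multiples of $\ell$. The operation $\mathrm{Sweep}(\ell)$ keeps the first state of each block and recomputes the others by (3) with $d\mathbf u=0$. It costs one sweep. We measure progress by

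$$\omega_\ell(\mathbf x)=\max\{\|x^k-\Phi_{i,k}(x^i)\|:\ i\le k\text{ in the same }\ell\text{-block}\}.$$

Note that $\omega_1=0$ and that $\omega_{\ell'}\le\omega_\ell$ for $\ell'\le\ell$.

Under Assumption 1, a block without defects behaves like a single stage. A few such blocks can therefore be joined by Newton's method, however long they are. Each Newton step creates new defects inside the blocks, of roughly the square of the previous size. A recursive call removes them, and since they are smaller it can join more blocks at a time.

### B. Schedule

Let $\nu=\max\{4,\lceil\log\log T\rceil\}$, $K=\nu+4$ and $a_0=3$. Define

$$a_{j+1}=2a_j-\lceil a_j/\nu\rceil,\qquad\mu_j=2^{\lceil a_j/\nu\rceil},\qquad\delta_j=\frac{2^{-a_j}}{180L^4}.$$

We have $a_{j+1}-2\ge(2-1/\nu)(a_j-2)$, so $a_j\ge(2-1/\nu)^j\ge2^j/4$ for $j\le K\le2\nu$. Also $a_{j+1}-a_j\ge\max\{2,a_j/2\}$. Hence $\mu_j$ is nondecreasing and

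$$\delta_{j+1}=180L^4\mu_j\delta_j^2\le\delta_j/4,\qquad T\delta_K\le\delta_{K-1}.\tag{4}$$

### C. Multilevel Algorithm

Let $\bar\ell$ be the least power of two greater than $T$. Algorithm 1 turns a trajectory for $\mathbf u$ into one for $\mathbf u'$, and so replaces the simulation step of SQP-TS.

**Algorithm 1** Multilevel trajectory update

Input: $\mathbf x$, $\mathbf u$, a new input $\mathbf u'$, and a tolerance $\varepsilon\le1/2$

1. **while** $\mathbf u\ne\mathbf u'$ **do**
2. &emsp;Move $\mathbf u$ toward $\mathbf u'$ by $\min\{\delta_0/(4L^2),\|\mathbf u'-\mathbf u\|\}$
3. &emsp;$\mathrm{Cycle}(0,\bar\ell)$
4. Apply $\mathrm{Sweep}(\bar\ell)$ a further $\lceil\log\log(1/\varepsilon)\rceil$ times
5. Evaluate the model (3) at $(\mathbf x,\mathbf u')$

Procedure $\mathrm{Cycle}(j,\ell)$:

6. **if** $j=K$ or $\ell=1$ **then return**
7. Set $\ell'\leftarrow\max\{1,\ell/\mu_j\}$ and call $\mathrm{Cycle}(j,\ell')$
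8. **for** $i=j+1,\dots,K$ **do** $\mathrm{Sweep}(\ell)$, then $\mathrm{Cycle}(i,\ell')$

## IV. Examples

### A. Application to a Vehicle Model

Consider a unit-speed vehicle with position $P\in\mathbb C$ and a heading vector $w\in\mathbb C$ that is renormalized at each step:

$$w^{k+1}=e^{\mathrm iu^k/T}\,w^k/|w^k|,\qquad P^{k+1}=P^k+w^k/T,\qquad w^0=1.$$

For $k>j$ we have $w^k=\exp\big(\mathrm i\sum_{l=j}^{k-1}u^l/T\big)\,w^j/|w^j|$. Thus Assumption 1 holds with an absolute constant, and the sensitivity of $w^T$ to each input has modulus $1/T$.

Start from zero input and take the LSQP step $du^k=\Delta$ for all $k$. This gives $w^k=1+\mathrm ik\Delta/T$. At these points the Jacobian of the heading update has norm $1/|w^k|$. For even $T$ and $j<T/2$, the next multistage model therefore assigns to $\partial w^T/\partial u^j$ a modulus of at most

$$T^{-1}(1+\Delta^2/4)^{-T/4}.$$

For $\Delta\le1$, the model underestimates the effect of early steering by a factor exponential in $T\Delta^2$.

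### B. Convergence Behavior and Trust-Region Radius

The same effect can prevent convergence. Let $x=(v,z,p)$ and $x^0=0$, with scalar inputs and the constraint $0\le u^0\le2$. Set

$$g_0=\big(u^0,\ (u^0)^2,\ u^0/T\big),\qquad g_k=\big(v,\ v^2,\ p+v/T+(z-v^2)p\big)\quad(k\ge1),$$

$$J=\tfrac12(p^T-3)^2+\tfrac12(u^0+1)^2+\tfrac12\textstyle\sum_{k\ge1}(u^k)^2.$$

The term $z-v^2$ vanishes after one step from any state, so Assumption 1 again holds with an absolute constant. The minimizer has $u^0=1$.

**Proposition 1.** *Let $T\ge3$ and start from the zero trajectory. SQP-TS reaches the minimizer in $\lceil1/\Delta\rceil$ iterations for every $\Delta>0$. LSQP cycles with period three if $\Delta\ge\sqrt{3/T}$, and otherwise needs at least $\sqrt{T/12}$ iterations to come within $1/2$ of the minimizer. For $\Delta\le1$, the steps $du^0=\Delta$ and $du^0=-\Delta$ in (3) leave a state error of order at least $\min\{\Delta,T\Delta^3\}$.*

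*Proof.* Write $u$ for $u^0$. On trajectories $p^T=u$, so the SQP-TS subproblem has the exact cost. This gives the first claim.

By induction, the LSQP iterates satisfy $v^k=u$ and $z^k=u^2-\kappa$ for $k\ge1$, where $\kappa$ is the square of the previous input step. With new input $\hat u$, the last row of (3) becomes

$$\hat p^{k+1}=(1-\kappa)\hat p^k+\kappa p^k+\hat u/T.$$

If $\kappa\le1$, all $p^k$ stay nonnegative, and

$$\hat p^T=\bar p+\theta\hat u,\qquad\bar p\ge0,\qquad\theta=T^{-1}\textstyle\sum_{k=0}^{T-1}(1-\kappa)^k.$$

The first step has $\kappa=0$ and gives $u=t:=\min\{\Delta,1\}$. Suppose $\Delta\ge\sqrt{3/T}$. With $\kappa=t^2$ we have $\theta\le1/(T\kappa)\le1/3$. The derivative of the model cost at $\hat u=0$ is then $\theta(\bar p-3)+1\ge0$, so the second step returns to $u=0$. The third step also has $\kappa=t^2$ and stays at $u=0$. Now $\kappa=0$, and the fourth iterate equals the first. For smaller $\Delta$, covering distance $1/2$ takes at least $1/(2\Delta)\ge\sqrt{T/12}$ steps.

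After the steps $\Delta$ and $-\Delta$, the true value of $p^T$ is $0$ and the model value is $(1-\theta)\Delta$. The last claim follows from $1-\theta\ge\frac12\big(1-(1-\Delta^2)^{\lfloor T/2\rfloor}\big)$. □

In this example, inserting steps with $d\mathbf u=0$ would repair LSQP. The next section determines what the best repair costs in general.

## V. Convergence Analysis

### A. Approximation Accuracy

The first lemma shows that the two linear models differ by at most the sum of the defects times the size of the step, up to a constant.

**Lemma 2.** *Let Assumption 1 hold. Suppose that $x^b,\dots,x^k$ and their images under the stage maps lie in the tube for $\mathbf u$. Run (3) from $\hat x^b=x^b$. Then*

$$\big\|\hat x^k-\Phi_{b,k}(x^b,\mathbf u)-D\Phi_{b,k}(x^b,\mathbf u)(0,d\mathbf u)\big\|\le L\sum_{i=b}^{k-1}\|c^i\|\Big(\|(\hat x^{i+1}-x^{i+1},d\mathbf u)\|+\tfrac12\|c^i\|\Big).$$

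*Proof.* Define $w_i=\Phi_{i,k}(x^i,\mathbf u)+D\Phi_{i,k}(x^i,\mathbf u)(\hat x^i-x^i,d\mathbf u)$. The left side is $\|w_k-w_b\|$. Write $\Phi=\Phi_{i+1,k}$ and $y=g_i(x^i,u^i)$, and omit the argument $\mathbf u$. The chain rule and (3) give

$$w_i=\Phi(y)+D\Phi(y)(\hat x^{i+1}-y,d\mathbf u).$$

Since $x^{i+1}=y+c^i$,

$$\begin{aligned}w_{i+1}-w_i={}&\big[\Phi(y+c^i)-\Phi(y)-D\Phi(y)(c^i,0)\big]\\&+\big[D\Phi(y+c^i)-D\Phi(y)\big](\hat x^{i+1}-x^{i+1},d\mathbf u).\end{aligned}$$

Bound both terms using $\|D^2\Phi\|\le L$ and sum over $i$. □

**Theorem 3.** *Under Assumption 1, the prediction (2) is within $L\Delta^2/2$ of $G(\mathbf u+d\mathbf u)$ for every admissible step. If $20L^4T\Delta^2\le1$ and LSQP starts from a trajectory, then all its iterates satisfy*

$$\|\mathbf x_s-G(\mathbf u_s)\|\le\tfrac12L\Delta^2+4L^5T\Delta^3.$$

*Proof.* The first claim is Taylor's theorem. For the second, note that $L^2\Delta\le1/4$ and $\beta:=2L^4T\Delta^2\le1/10$.

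Assume inductively that $\|\mathbf x_s-G(\mathbf u_s)\|\le L\Delta/2$ and that all defects are at most $2L^3\Delta^2\le L\Delta/2$. The states and their images then lie in the tube. Let $E$ be the distance between the predictions (2) and (3). Then $\|\mathbf x_{s+1}-\mathbf x_s\|\le E+\frac32L\Delta$, and Lemma 2 gives $E\le\beta(E+\frac74L\Delta)$. Hence

$$E\le2\beta L\Delta=4L^5T\Delta^3.$$

This proves the stated bound at iteration $s+1$, and that bound is at most $L\Delta/2$. The step in $(\mathbf x,\mathbf u)$ has norm at most $2L\Delta$. Along the step, the states stay within $4L\Delta\le1/L$ of the corresponding trajectory. The new defects are Taylor remainders of the $g_k$, so they are at most $\frac L2(2L\Delta)^2=2L^3\Delta^2$. □

### B. Upper Bound

We first apply Lemma 2 to one sweep. Suppose that $\|\mathbf x-G(\mathbf u)\|\le3\delta_0$ and $\omega_\ell(\mathbf x)\le\delta\le5L\delta_0$. Suppose also that the norms of the defects inside each $\ell$-block sum to at most $V\le1/(2L)$.

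Let $y^k=\Phi_{b,k}(x^b)$, where $b$ starts the block of $k$, and let $E=\|\hat{\mathbf x}-\mathbf y\|$ after $\mathrm{Sweep}(\ell)$. Each defect inside a block is at most $\delta$, so Lemma 2 gives $E\le LV(E+\frac32\delta)$. Thus $E\le3LV\delta$. All points involved are within $16L\delta_0\le1/L$ of $G(\mathbf u)$, so

$$\omega_\ell(\hat{\mathbf x})\le(1+L)E\le6L^2V\delta.\tag{5}$$

**Lemma 4.** *Let Assumption 1 hold. If $\omega_\ell(\mathbf x)\le\delta_j$ and $\|\mathbf x-G(\mathbf u)\|+2\delta_j\le3\delta_0$, then $\mathrm{Cycle}(j,\ell)$ ends with $\omega_\ell\le\delta_K$, and its output is within $2\delta_j$ of $\mathbf x$.*

*Proof.* The call never changes the first state of an $\ell$-block, so $\mathbf y$ is fixed throughout. The input is within $\delta_j$ of $\mathbf y$. The second conclusion therefore follows from the first.

We prove the first by induction on $\ell$. The cases $\ell=1$ and $j=K$ are immediate. Otherwise we claim that, for $i=j,\dots,K$, just before the call $\mathrm{Cycle}(i,\ell')$,

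$$\omega_\ell\le\delta_i,\qquad\|\mathbf x-G(\mathbf u)\|+2\delta_i\le3\delta_0.\tag{6}$$

For $i=j$ this is the hypothesis. Suppose it holds for some $i<K$. By induction, the call achieves $\omega_{\ell'}\le\delta_K$ and moves each state by at most $2\delta_i$. Afterward $\|\mathbf x-G(\mathbf u)\|\le3\delta_0$ and $\omega_\ell\le(3+2L)\delta_i\le5L\delta_i$.

In each $\ell$-block, fewer than $\mu_j$ defects lie between different $\ell'$-blocks, and all others are at most $\delta_K$. By (4), their sum is at most

$$5L\mu_j\delta_i+T\delta_K\le6L\mu_i\delta_i\le1/(2L).$$

By (5), the next sweep gives $\omega_\ell\le180L^4\mu_i\delta_i^2=\delta_{i+1}$. The states are now within $\delta_j+\delta_{i+1}$ of their values at the start of $\mathrm{Cycle}(j,\ell)$. Since $3\delta_{i+1}\le\delta_j$, both parts of (6) hold for $i+1$.

The last call, with $i=K$, does nothing, and (6) gives the conclusion. □

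**Theorem 5.** *Let Assumption 1 hold with $T\ge4L$. Let $\mathbf u,\mathbf u'\in U$ and $\|\mathbf x-G(\mathbf u)\|\le\delta_K$. Algorithm 1 uses*

$$O\big((1+L^6\|\mathbf u'-\mathbf u\|)\,M(T)+\log\log(1/\varepsilon)\big),\qquad M(T)=K^{2K}\,2^{K(K+1)/2},$$

*sweeps, in any state dimension. It returns $\mathbf x'$ with $\|\mathbf x'-G(\mathbf u')\|\le\delta_K$. For every $d\mathbf u$, the model (3) at $(\mathbf x',\mathbf u')$ is within $\varepsilon(1+\|d\mathbf u\|)$ of the model (2) at $\mathbf u'$.*

*Proof.* By (4), $\delta_K\le\delta_0/(4L)$. Line 2 moves $G(\mathbf u)$ by at most $\delta_0/(4L)$. Afterward $\|\mathbf x-G(\mathbf u)\|\le\delta_0/(2L)$, and so $\omega_{\bar\ell}\le\delta_0$. Lemma 4 applies, and line 3 restores $\|\mathbf x-G(\mathbf u)\|\le\omega_{\bar\ell}\le\delta_K$. (If $\mathbf u'=\mathbf u$ initially, run line 3 once.)

Put $r=6L^2T\omega_{\bar\ell}$, which is now at most $1/2$. By (5) with $V=T\omega_{\bar\ell}$, each sweep in line 4 replaces $r$ by at most $r^2$. At the end $r\le\varepsilon$. By Lemma 2, the distance $E$ between the two models satisfies

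$$E\le LT\omega_{\bar\ell}\big(E+L\|d\mathbf u\|+\tfrac32\omega_{\bar\ell}\big),$$

which gives $E\le\varepsilon(1+\|d\mathbf u\|)$.

It remains to count sweeps. Let $S_j-1$ be the largest number used by a call $\mathrm{Cycle}(i,\ell)$ with $i\ge j$ and $\ell\le\bar\ell$. Then $S_K=1$. Since $\log\bar\ell\le2^{\nu+1}$ and $\log\mu_j\ge2^j/(4\nu)$, the recursion in line 7 has at most $\nu2^{K-1-j}$ layers. Each layer makes at most $K$ sweeps and $K$ calls of higher index. Therefore $S_j\le K^22^{K-j}S_{j+1}$ and $S_0\le M(T)$. Line 3 runs $O(1+L^6\|\mathbf u'-\mathbf u\|)$ times. □

The linear recursion in a sweep can be evaluated by a parallel scan. For fixed $L$, $\varepsilon$ and $\|\mathbf u'-\mathbf u\|$, Theorem 5 therefore computes the new trajectory in $T^{o(1)}$ parallel stage evaluations and matrix operations.

### C. Lower Bounds

The hard instances have state $(p,y,z)$, where $p$ and $y$ are scalars and $z$ is a list of *registers*. Let $e_p$ and $e_y$ be the unit vectors of the first two coordinates. We take $x^0=0$ and $g_0(x,u)=ue_p$, and later stages ignore the input. The remaining data are

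$$U=\mathbb R^T,\quad Q=I/T,\quad R=I,\quad x_r^k=e_p+e_y,\quad\mathbf u_r=(1,0,\dots,0),\quad\mathbf u_0=0.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $\psi$ supported in $[\frac12,\frac32]$ with $\psi(1)=\psi'(1)=1$. Let $\eta\le1/4$ be a sufficiently small absolute constant. Set $\varepsilon_0=\eta/10$ and $q=\lceil(\gamma+1)\log T\rceil+4$.

The dynamics depend on independent *keys* $\xi_0,\dots,\xi_h$, each uniform on a set of size $2^q$, and on an independent uniform sign $\xi_{h+1}=\sigma$. Each value of a register *matches* at most one element of the key set. We call the system a *chain of length* $h<T$ if the following hold.

**(C1)** Every stage after the first is a fixed linear map plus a term with a fixed index $i\le h+1$. This term depends only on $\xi_0,\dots,\xi_i$. If $i\ge1$, it vanishes near every state at which a designated register does not match $\xi_{i-1}$.

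**(C2)** For $k\ge1$, $G_k(\mathbf u)=u^0e_p+N_k(u^0)$, where $N_k\perp e_p$, $N_k(0)=0$, and $N_k$, $N_k'$, $N_k''$ have norm at most $1/4$.

**(C3)** The $z$ part of $N_k(p)$ has norm at most $\eta/2$. The $y$ part is $\sigma\eta\theta_k\psi(p)$, where the constants $\theta_k\in[0,1]$ equal $1$ for at least $T/2$ values of $k$.

**Lemma 6.** *A chain of length $h$ satisfies Assumption 2 for every $L\ge2$. A multistage method with at most $h+1$ sweeps comes within $\varepsilon_0$ of $\mathbf u^*$ with probability at most $9/16$.*

*Proof.* The inputs $u^k$ with $k\ge1$ decouple and have optimal value zero. In terms of $p=u^0$, the cost is

$$F(p)=(p-1)^2+\frac1{2T}\sum_{k=1}^T\|N_k(p)-e_y\|^2.$$

By (C2), $|F''-2|\le3/8$, and the unique minimizer satisfies $|p^*-1|\le5/32$. The SQP-TS model has the exact gradient and a second derivative in $[2,33/16]$. Its minimizer thus reduces $|p-p^*|$ by a factor of at least four, and it lies inside the trust region. The other bounds in Assumption 2 are immediate.

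By (C3), $-\sigma F'(1)\ge\eta(1-\eta)/2-\eta/8\ge\eta/4$. Hence $\sigma(p^*-1)\ge2\eta/19>\varepsilon_0$, and an accurate output determines $\sigma$.

The initial trajectory is zero and reveals nothing. Consider a modified run in which sweep $t$ is answered with all terms of index at least $t$ deleted. Its answers in sweep $t$ involve only $\xi_0,\dots,\xi_{t-1}$. Its queries in sweep $t$ are therefore independent of $\xi_{t-1},\dots,\xi_h$. By (C1), each answer differs from the true one with probability at most $2^{-q}$.

The true and modified runs thus coincide except with probability $T^{\gamma+1}2^{-q}\le1/16$. After $h+1$ sweeps, the modified output is independent of $\sigma$, so it is accurate with probability at most $1/2$. □

Let $\mathcal N(T)$ be the least number of sweeps with which some multistage method finds $\mathbf u^*$ to within $\varepsilon$, with probability at least $2/3$, on every problem of horizon $T$ satisfying Assumptions 1 and 2. The following theorem is our main result.

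**Theorem 7.** *Fix $L\ge2$, $\gamma\ge1$ and $0<\varepsilon\le\varepsilon_0$. As $T\to\infty$,*

$$\log\mathcal N(T)=\tfrac12(\log\log T)^2+O(\log\log T\cdot\log\log\log T).$$

*The upper bound is attained deterministically, with one first-order query per stage and sweep. The lower bound holds for smooth systems with a scalar input and $O(\log^2T)$ states.*

*Proof of the upper bound.* Run SQP-TS with $\Delta=2L$, obtaining each model from Algorithm 1 with tolerance $\varepsilon'$. While $\|\mathbf u-\mathbf u^*\|\le L$, the exact and computed subproblem costs differ by $O_L(T\varepsilon')$ on their common convex feasible set. Both are strongly convex with modulus $1/L$, so their minimizers differ by $O_L(\sqrt{T\varepsilon'})$.

Choose $\varepsilon'$ to be a small multiple of $\varepsilon^2/T$. Then

$$\|\mathbf u_{s+1}-\mathbf u^*\|\le\tfrac12\|\mathbf u_s-\mathbf u^*\|+\varepsilon/4,$$

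so $\lceil\log(2L/\varepsilon)\rceil$ steps suffice. By Theorem 5, they use $O(M(T))$ sweeps.

*Proof of the lower bound.* With bounded second derivatives, a key stored at amplitude $\alpha$ can trigger a response of amplitude only about $\alpha^2$. We regain amplitude by repeating a computation many times, erasing its intermediate results each time.

*Step 1: gates.* Set

$$\lambda=\lceil6\log\log T\rceil,\quad D=\Big\lfloor\frac{\log T}{28\lambda}\Big\rfloor,\quad\alpha_0=2^{-\lambda},\quad\alpha_{j+1}=\alpha_0\alpha_j^2,\quad\rho_j=\frac{\alpha_{j+1}}{\alpha_{j+3}}=2^{12\lambda2^j}.$$

There are $2D+2$ registers $z_1,z_2,\ldots\in\mathbb R^q$, so $n=O(\log^2T)$. Keys lie in $\{\pm1\}^q$, and $v$ matches $\xi$ if $v_l\xi_l>0$ for all $l$. For $0\le d\le D$, define the window

$$W_d(v,\xi)=\prod_{l=1}^q\chi\big((D+2)v_l\xi_l-d-1\big).$$

It vanishes near every $v$ that does not match $\xi$, and its first two derivatives are $O(\log^3T)$. Moreover,

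$$W_d(\xi,\xi)=1,\qquad W_d(v,\xi)\ne0\ \Rightarrow\ W_{d'}(v,\xi)=1\text{ for all }d'<d.\tag{7}$$

A *gate of size* $\kappa$ is a map $x\mapsto\Pi x+f(x)$. Here $\Pi$ clears (sets to zero) some registers, $f$ has no $p$ component, and $f$ and its first two derivatives have norm at most $\kappa$ everywhere.

*Step 2: programs.* For $a<b$ and keys $\xi,\xi'$, we define a sequence of stages $B_{j,d}(a,\xi\to b,\xi')$. Its composition will be the gate

$$\text{clear }z_b,z_{b+1},\dots\text{ and add }\alpha_{j+1}\xi'\,W_d(z_a/\alpha_j,\xi)\text{ to }z_b.\tag{8}$$

If $d<2^j$, the program is the single stage (8). Otherwise let $d'=d-2^j$ and draw two new keys $\zeta,\zeta'$. The program first clears $z_b,z_{b+1},\dots$. It then runs the following *body* $\rho_j$ times, with the same keys, including those of the subprograms, in every repetition:

1. $B_{j,d'}(a,\xi\to b+1,\zeta)$;
2. $B_{j+1,d'}(b+1,\zeta\to b+2,\zeta')$;
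3. one stage that adds $\alpha_{j+3}\xi'\,W_d(z_a/\alpha_j,\xi)\,W_0(z_{b+2}/\alpha_{j+2},\zeta')$ to $z_b$ and clears all higher registers.

We verify (8) by induction on $d$. If $W_d(z_a/\alpha_j,\xi)\ne0$, then by (7) item 1 sets $z_{b+1}=\alpha_{j+1}\zeta$. Item 2 then sets $z_{b+2}=\alpha_{j+2}\zeta'$, and the last window in item 3 equals one. So, from any state, $t\ge1$ consecutive bodies clear the registers above $z_b$ and add

$$t\,\alpha_{j+3}\,\xi'\,W_d(z_a/\alpha_j,\xi)$$

to $z_b$. Taking $t=\rho_j$ gives (8).

Since $\alpha_{j+1}/\alpha_j^2=\alpha_0$ for all $j$, every stage, every complete program and every run of consecutive bodies is a gate of size $O(\alpha_0\log^4T)=O(\log^{-2}T)$. Since $4\rho_j\le2^{14\lambda2^j}$, induction also shows that $B_{j,d}$ has at most $2^{14\lambda d}\le\sqrt T$ stages.

After $g_0$, the system runs the following *outer body* $1/\alpha_2=2^{7\lambda}$ times, again with the same keys:

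1. clear all registers and add $\alpha_0\xi_0\chi(4p-1)$ to $z_1$;
2. run $B_{0,D}(1,\xi_0\to2,\xi_h)$;
3. add $\sigma\eta\alpha_2\psi(p)W_0(z_2/\alpha_1,\xi_h)$ to $y$ and clear all registers.

For large $T$ this takes fewer than $T/4$ stages. The remaining stages are the identity. Items 1 and 3 are gates of size $O(\log^{-2}T)$. Since $\chi(4p-1)=1$ on the support of $\psi$, a run of $t$ outer bodies clears the registers and adds $t\alpha_2\sigma\eta\psi(p)$ to $y$. This is a gate of size $O(\eta)$.

*Step 3: sensitivities.* The loops and bodies form a tree of depth $O(D)$, whose leaves are the stages. Take any interval of stages after $g_0$, and follow the paths from the root to its two ends. At each loop on these paths, the interval contributes at most one clearing stage and one run of complete bodies. At each body, it contributes at most three complete items.

The interval is therefore a composition of $O(D)$ gates of size $O(\log^{-2}T)$ and at most one gate of size $O(\eta)$. For small $\eta$ and large $T$, their sizes sum to some $S\le1/8$.

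By the chain rule, the composition has first derivative at most $e^S\le2$ and second derivative at most $Se^{2S}\le1/4$, at every state. This proves Assumption 1. The composition differs from the product of its clearing maps by at most $S$ in value and $e^S-1$ in derivative. All added terms vanish at the zero state, so (C2) holds. Only gates of total size $o(1)$ add to the registers, so (C3) holds as well.

*Step 4: length of the chain.* Order the keys of a composite program as follows: $\xi$, the internal keys of item 1, $\zeta$, the internal keys of item 2, $\zeta'$, $\xi'$. Index each stage by the key that it writes, giving index $0$ to purely linear stages. A stage of index $i\ge1$ involves no later key and has a window for $\xi_{i-1}$ as a factor. Hence (C1) holds.

The number of links in $B_{j,d}$ satisfies $h(j,d)=1$ for $d<2^j$, and otherwise

$$h(j,d)=h(j,d-2^j)+h(j+1,d-2^j)+1\ \ge\sum_{t=1}^{\lfloor d/2^j\rfloor}h(j+1,d-t2^j).$$

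This is a recursion of the type studied by Mahler [19]. Let $r=\lfloor\log(D/\log D)\rfloor$. Iterating the inequality, $h=h(0,D)$ is at least the number of tuples of positive integers $(t_0,\dots,t_{r-1})$ with $\sum_jt_j2^j\le D$. Since $r2^r\le D$, every choice with $t_j\le2^{r-j}$ qualifies. Thus

$$h\ge2^{r(r+1)/2},\qquad r=\log\log T-O(\log\log\log T).$$

Also $h\le\sqrt T$, since every link has its own stage. By Lemma 6, any method with at most $h+1$ sweeps succeeds with probability below $2/3$ for some choice of the keys. □

The accuracy of SQP-TS depends only on the derivatives of $G$. Our last result shows that a multistage method needs the rest of Assumption 1.

**Theorem 8.** *Fix $L$, $\gamma$ and $\varepsilon$ as in Theorem 7. Keep Assumption 2, but impose Assumption 1 only for $j=0$ and for $k=j+1$. Then every multistage method that succeeds with probability $2/3$ needs $\Omega(T/\log T)$ sweeps in the worst case, even for smooth systems with three states and a scalar input.*

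*Proof.* Use one scalar register $z$ and keys in $\{1,\dots,2^q\}$. Put

$$\alpha=2^{-4q},\qquad h=\lfloor T/(20q)\rfloor,\qquad\chi_i(p)=\chi(2Tp-i-1),\qquad W(z,\xi)=\psi\big(1+2(z/\alpha-\xi)\big).$$

Say that $z$ matches $\xi$ if $|z/\alpha-\xi|<1/2$. For $i=0,\dots,h$, include one stage

$$z\leftarrow\alpha^3\xi_i\,\chi_i(p)\,W(z,\xi_{i-1}),$$

omitting $W$ when $i=0$, followed by $8q$ stages that double $z$. Then add $\sigma\eta\alpha^3\psi(p)W(z,\xi_h)$ to $y$, and double $y$ for $12q$ stages. For large $T$ this takes fewer than $T/2$ stages. The rest are the identity.

Condition (C1) holds by construction. The nonlinear terms have first and second derivatives $O(\alpha2^q)=o(1)$, so the stage maps satisfy the required bounds.

If $\chi_i(p)\ne0$, then $\chi_{i-1}(p)=1$. By induction, on a trajectory $z$ equals $\xi_i\chi_i(p)$ times a constant of size at most $\alpha$. Thus $z$ and its first two derivatives in $p$ are $O(\alpha2^qT^2)=o(1)$. Finally, $\chi_h=1$ on the support of $\psi$, so $y$ has the form required in (C3). This proves (C2), (C3) and the bounds on $G$. Lemma 6 completes the proof. □

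**Remark 9.** One simulation can always be carried out in $T$ sweeps, so Theorem 8 is tight up to the logarithm.

## VI. Conclusion

Multistage linearization does accumulate error along the horizon, as suggested in [1], and it does so in exact arithmetic. Under bounded trajectory sensitivities, this limits fixed-radius LSQP to a radius of order $T^{-1/2}$ in the worst case. A multilevel schedule removes most of the loss. The remaining factor $2^{(1/2+o(1))(\log\log T)^2}$ cannot be removed by any multistage method.

These results are worst-case and asymptotic. The constants in Algorithm 1 are too large to give a useful guarantee at practical horizons, and we have not shown that this mechanism caused the particular failures reported in [1]. Exponentially unstable systems, for which multiple shooting is usually preferred, do not satisfy Assumption 1 uniformly in $T$. It remains open whether the lower bound of Theorem 7 holds for time-invariant dynamics, or in fixed state dimension with one query per stage.
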